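\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\hE}{\widehat{\mathbf{E}}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hM}{\widehat{M}}

\title{Elementary Proofs of the Algorithm and SQ Lower Bound\\
for PAC Learning One-Hidden-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the PAC learnability of one-hidden-layer networks with $k$ units and Gaussian inputs on $\R^d$. Diakonikolas, Kane, Kontonis, and Zarifis showed that networks with positive coefficients can be learned properly from $d\cdot\poly(k/\eps)$ noisy examples in time $\poly(d/\eps)+(k/\eps)^{O(k^2)}$. We give a short, self-contained proof of their theorem, for the same family of Lipschitz activations. Our learner sets to zero every label that exceeds the largest label of a pilot sample, runs PCA, and solves a nonnegative least squares problem. A single scalar estimate controls all of its sampling error, so the proof needs no matrix concentration theorem, hypercontractivity, or Hermite analysis. The noise need only have finite variance. We also give a short proof of their correlational Statistical Query lower bound for arbitrary coefficients.
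\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

One-hidden-layer networks under Gaussian inputs are a basic test case for the theory of learning neural networks. Early algorithms aimed to recover the weights, and so required a well-conditioned weight matrix~\cite{GLM18}. Diakonikolas, Kane, Kontonis, and Zarifis~\cite{DKKZ20} showed that prediction needs no such assumption when the coefficients are positive. They also showed that signed coefficients make the problem hard for correlational algorithms. The purpose of this paper is to prove these results with as little machinery as possible.

\begin{definition}[One-hidden-layer networks]
For an activation $\phi:\R\to\R$ and a unit vector $w\in\R^d$, write $\phi_w(x)=\phi(w\cdot x)$. A \emph{network with $k$ units} is a function $f=\sum_{i=1}^k\alpha_i\phi_{w_i}$. It is \emph{positive} if every $\alpha_i\ge0$. For the ReLU $\phi(t)=\max\{0,t\}$, these two classes are denoted $\mathcal C_k$ and $\mathcal C_k^+$.\footnote{Unit weight vectors lose no generality for the ReLU. For other activations they are the convention of~\cite{DKKZ20}, implicit in Fact~3.3 and Algorithm~1 there.}
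\end{definition}

\subsection{Our Results}

Throughout, $\|\cdot\|$ is the $L_2$ norm under the standard Gaussian distribution.

\begin{definition}[Noisy examples]\label{def:model}
A \emph{noisy example} of $f$ is a pair $(x,y)$ with $x\sim\mathcal N(0,I_d)$, $\E[y\mid x]=f(x)$, and $s^2:=\E[y^2]<\infty$. The learner receives independent examples and is not told $s$.
\end{definition}

The model of~\cite{DKKZ20} is the special case $y=f(x)+\xi$, with $\xi$ independent of $x$, centered, and subgaussian with variance $\sigma^2$. In that case $s^2=\|f\|^2+\sigma^2$. Our main contribution is a new proof of the following result.

\begin{theorem}[Proper Learning of $\mathcal C_k^+$; Theorem 1.3 of \cite{DKKZ20}]\label{thm:alg-inf}
Given $d\cdot\poly(k/\eps)$ noisy examples of $f\in\mathcal C_k^+$, one can compute in time $\poly(d/\eps)+(k/\eps)^{O(k^2)}$ a network $h\in\mathcal C_k^+$ such that $\|h-f\|\le\eps s$ with high probability.
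\end{theorem}

We prove the general version for Lipschitz activations as Theorem~\ref{thm:alg}. We also reprove the companion lower bound, whose general version is Theorem~\ref{thm:sq}.

\begin{theorem}[Correlational SQ Lower Bound; Theorems 1.4 and 4.3 of \cite{DKKZ20}]\label{thm:sq-inf}
Let $k\ge4$. To learn the unit-norm functions of $\mathcal C_k$ to $L_2$ error $1/2$, a correlational Statistical Query (SQ) algorithm must make $2^{d^{\Omega(1)}}$ queries, or some query of tolerance at most $d^{-\Omega(k)}+2^{-d^{\Omega(1)}}$.
\end{theorem}

The tolerance is that of the formal statement in~\cite{DKKZ20}. For $k\le\sqrt d/\log d$ our bound is simply $d^{-\Omega(k)}$.

\subsection{Our Techniques}

We keep the outline of the algorithm of~\cite{DKKZ20}: find the top-$k$ eigenspace of the degree-$2$ Chow matrix $\E[y(xx^T-I)]$, and then search inside it. Most of the original proof deals with two difficulties, namely that the labels are unbounded and that their scale is unknown. We change the algorithm so that neither difficulty arises.

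First, we take the largest label magnitude $T$ in a pilot sample, and replace by zero every later label that exceeds it. By symmetry, a fresh label rarely exceeds $T$. Since a maximum is at most a sum, $T$ is not much larger than $s$. Every quantity that either stage estimates is now the mean of a subexponential scalar, and one application of Bernstein's inequality handles them all (Lemma~\ref{lem:est}).

Second, we enumerate only directions and fit the coefficients by nonnegative least squares. The coefficient sum of a positive network is proportional to its mean, and hence is controlled by its norm. The sampling error in the loss of a candidate $p$ is therefore a small multiple of $s^2+\|p-f\|^2$, and the second term can be absorbed. So the coefficients need not be bounded or discretized. The table shows what these changes, and a more direct treatment of the subspace, replace.

\begin{center}\small
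\begin{tabular}{p{0.17\textwidth}|p{0.44\textwidth}|p{0.29\textwidth}}
Step & In \cite{DKKZ20} & Here\\\hline
Estimating the Chow matrix & Covariance estimation for heavy-tailed rows, Rudelson's inequality, hypercontractivity & Lemma~\ref{lem:est}\\\hline
Reducing the dimension & Weyl's inequality, a lemma on differences at correlated Gaussians & A comparison of two traces, the Lipschitz condition\\\hline
Finding the scale & A mean estimator, a grid of coefficients & Not needed\\\hline
Selecting $h$ & Fourth-moment and variance bounds for networks, the median trick & Lemma~\ref{lem:est} again
\end{tabular}
\end{center}

For the lower bound we use the planar function $F$ of~\cite{DKKZ20}, but embed it differently. The original proof places $F$ on arbitrary, nearly orthogonal planes, and bounds the correlations by a calculus of Hermite derivative tensors. We split $x$ into halves $x',x''$ and use the \emph{same} direction in both, setting $F_v(x)=F(v\cdot x',v\cdot x'')$. The correlation of $F_u$ and $F_v$ is then exactly the noise stability of $F$ at $u\cdot v$, which Mehler's formula evaluates. Averaging over a random $v$ completes the proof, with no packing of planes and no appeal to an SQ dimension theorem.

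\subsection{Related Work}

Several later works learn positive ReLU networks with a better dependence on $k$. Diakonikolas and Kane obtained quasi-polynomial time~\cite{DK20}, and then time $\poly(d,k)2^{\poly(1/\eps)}$~\cite{DK25}. Fully polynomial time was recently achieved by Zheng~\cite{Zhe26} and by Diakonikolas, Diakonikolas, Wang, and Zarifis~\cite{DDWZ26}, and Liu and Yan~\cite{LY27} allow a few negative coefficients. These works rely on high-order moment tensors and are considerably longer. Their stated guarantees also do not include Theorem~\ref{thm:alg-inf}: the hypothesis need not be a positive network with $k$ units, and the sample bound is not linear in $d$. We know of no earlier proof of Theorem~\ref{thm:alg} that is simpler than the original. For signed coefficients, a superpolynomial lower bound was proved independently of~\cite{DKKZ20} in~\cite{GGJKK20}, and a $(dk/\eps)^{O(k)}$ upper bound in~\cite{DK24}.

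Our individual tools are known; the contribution is the short route that they give when combined. The spectral step goes back to Li~\cite{Li92}. Truncating labels before such a step is common in phase retrieval and index models~\cite{CC15,YBL17}, and a sample maximum is the simplest of Wilks's tolerance limits~\cite{Wil41}. The comparison of traces is the standard excess risk bound for PCA (see~\cite{RW20}), and is applied to ReLU networks in~\cite{Zhe26}. Regression over a list of directions is used in~\cite{DK20,DDWZ26}, and is analyzed through entrywise Gram estimates in~\cite{LY27}. In the lower bound, hiding a direction comes from~\cite{DKS17}, and the second-moment treatment of a query follows~\cite{Szo09,FGRVX17,BBHLS21}.

\section{Preliminaries}\label{sec:prelims}

\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\op}$ for the spectral norm, and $\langle p,q\rangle=\E[p(x)q(x)]$. Inside an expectation, $t$ and $t'$ are independent $\mathcal N(0,1)$ variables. Constants in $O(\cdot)$ are absolute. Running times count real arithmetic operations and evaluations of the known activation $\phi$; as usual, an eigendecomposition takes polynomial time.

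The algorithm uses two standard facts, whose short proofs are in Appendix~\ref{app}.

\begin{fact}[Bernstein's Inequality]\label{fact:bern}
If $\E[e^{|Z|}]\le2$ and $0<\theta\le1$, then the average of $n$ independent copies of $Z$ is within $2\theta$ of $\E[Z]$, except with probability $2e^{-n\theta^2}$.
\end{fact}

\begin{fact}[Covers]\label{fact:cover}
For $0<\eps\le1$, the unit sphere of $\R^r$ contains an $\eps$-cover of size at most $(17/\eps)^r$, which can be listed in time $\poly(r)(17/\eps)^r$. If $U$ is a $1/4$-cover and $B$ is symmetric, then $\|B\|_{\op}\le2\max_{u\in U}|u^TBu|$.
\end{fact}

The lower bound uses Hoeffding's inequality and one classical identity. Write $F=\sum_{j\ge0}F^{[j]}$ for the orthogonal decomposition of a square-integrable $F$ into its Hermite parts of degree $j$.

\begin{fact}[Mehler's Formula; Section 11.2 of \cite{OD14}]\label{fact:mehler}
If $z,z'\sim\mathcal N(0,I)$ are jointly Gaussian with $\E[z'z^T]=\rho I$, then $\E[F(z)F(z')]=\sum_j\rho^j\|F^{[j]}\|^2$.
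\end{fact}

\section{Efficient Learning Algorithm}

This section proves the following statement, which contains Theorem~3.1 of~\cite{DKKZ20}.

\begin{theorem}[Positive Sums of Lipschitz Activations]\label{thm:alg}
Let $\phi$ be $L$-Lipschitz, with $\mu:=\E[\phi(t)]\ge C$ and $\nu:=\E[\phi(t)(t^2-1)]\ge C$ for some $C>0$. Put $\kappa=1+L/C$. Given $k$, $\eps$, and $m=d\cdot\poly(k,\kappa,1/\eps)$ noisy examples of a positive network $f$ with $k$ units, one can compute in time $\poly(m)+O((1/\eps)^{k^2})$ a positive network $h$ with $k$ units such that, with probability at least $9/10$,
\[
\|h-f\|=O(\kappa\eps s).
\]
\end{theorem}

\begin{remark}
We have $\kappa=O(L/C)$, because $C\le\E[(\phi(t)-\phi(0))(t^2-1)]\le\sqrt2L$. For the ReLU, $L=1$ and $\mu=\nu=1/\sqrt{2\pi}$, so rescaling $\eps$ gives Theorem~\ref{thm:alg-inf}.
\end{remark}

Dividing $\phi$ by $\mu$ does not change the class of positive networks, and replaces $L,\nu$ by $L/\mu,\nu/\mu$. Keeping $\kappa$ as it is, we may therefore assume
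\[
\mu=1,\qquad 1+L\le\kappa,\qquad L^2/\nu\le\kappa^2 .
\]
The coefficients of a network now sum to its mean. In particular, $f=\sum_i\alpha_i\phi_{w_i}$ satisfies $\sum_i\alpha_i\le\|f\|\le s$. Also, $|\phi(a)-1|\le L\,\E|a-t|$ gives $|\phi(a)|\le\kappa(1+|a|)$ for all $a\in\R$.

Let $\eps\le1$, let $c\in(0,1]$ be a small absolute constant, and set
\[
r=\min\{k,d\},\qquad \eta=\frac{c\,\eps^2}{k\kappa^2},\qquad N=\lceil\eta^{-4}\rceil,\qquad n=\lceil5d\,\eta^{-6}\ln(17/\eps)\rceil .
\]
Let $T$ be the largest value of $|y|$ among $N$ pilot examples, and define the \emph{trimmed label} $\bar y=y\,\mathbf 1\{|y|\le T\}$. A \emph{batch} consists of $n$ fresh examples, and $\hE$ denotes the average over a batch.

Call $q:\R^d\to\R$ \emph{tame} if $|q(x)|\le2+(u\cdot x)^2+(v\cdot x)^2$ for some unit vectors $u,v$. The functions $(u\cdot x)^2-1$, $\phi_u/\kappa^2$, and $\phi_u\phi_v/\kappa^2$ are all tame. The following lemma contains all the probability in the proof.

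\begin{lemma}[Estimation from Trimmed Labels]\label{lem:est}
With probability at least $0.96$, the threshold $T$ is \emph{good} in the following sense. For any fixed family of at most $2(17/\eps)^{2d}$ tame functions, with probability at least $0.99$ over a batch, every $q$ in the family satisfies
\[
\big|\hE[q]-\E[q]\big|=O(\eta)\qquad\text{and}\qquad\big|\hE[\bar yq]-\langle f,q\rangle\big|=O(\eta s).
\]
\end{lemma}

\begin{proof}
Let $\gamma=\pr[|y|>T\mid T]$ for a fresh label $y$. At most one of $N+1$ i.i.d.\ variables is strictly the largest, so $\E[\gamma]\le1/(N+1)\le\eta^4$. Moreover, $\E[T^2]\le Ns^2\le2s^2/\eta^4$. By Markov's inequality, with probability at least $0.96$,
\begin{equation}\label{eq:good}
\gamma\le50\eta^4\qquad\text{and}\qquad T\le10s/\eta^2 .
\end{equation}
Fix such a $T$. For tame $q$, Cauchy--Schwarz gives $\E[e^{|q|/8}]\le e^{1/4}\E[e^{t^2/4}]=\sqrt2e^{1/4}<2$, and hence $\E[q^4]=O(1)$. Since $\langle f,q\rangle=\E[yq]$, H\"older's inequality bounds the bias:
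\[
\big|\E[\bar yq]-\langle f,q\rangle\big|\le s\,\E[q^4]^{1/4}\gamma^{1/4}=O(\eta s).
\]
Now apply Fact~\ref{fact:bern} with $\theta=\eta^3$ to $q/8$ and to $\bar yq/(8T)$ (if $T=0$, then $\bar y=0$). The averages $\hE[q]$ and $\hE[\bar yq]$ are within $16\eta^3$ and $16\eta^3T\le160\eta s$ of their means. By a union bound, this fails for some $q$ with probability at most $8(17/\eps)^{2d}e^{-n\eta^6}\le8/17^3<0.01$.
\end{proof}

We first apply the lemma to quadratics. For a set $G$ of unit vectors, let $\mathcal H(G)$ be the set of positive networks with $k$ units whose weight vectors lie in $G$.

\begin{lemma}[Dimension Reduction]\label{lem:dim}
Fix a good $T$. Let $V$ be spanned by the eigenvectors of the $r$ largest eigenvalues of $\hM=\hE[\bar y(xx^T-I)]$, and let $G$ be an $\eps$-cover of the unit sphere of $V$. With probability at least $0.99$, some $g\in\mathcal H(G)$ satisfies $\|g-f\|=O(\kappa\eps s)$.
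\end{lemma}

\begin{proof}
Let $M=\nu\sum_i\alpha_iw_iw_i^T$ and $q_u(x)=(u\cdot x)^2-1$. For unit vectors $u,w$ with $\rho=u\cdot w$, the pair $(w\cdot x,u\cdot x)$ is distributed as $(t,\rho t+\sqrt{1-\rho^2}\,t')$. Averaging over $t'$ gives $\langle\phi_w,q_u\rangle=\nu\rho^2$. Hence $u^TMu=\langle f,q_u\rangle$, while $u^T\hM u=\hE[\bar yq_u]$. Apply Lemma~\ref{lem:est} to the at most $68^d$ functions $q_u$ with $u$ in a $1/4$-cover. By Fact~\ref{fact:cover}, with probability at least $0.99$ we have $\|\hM-M\|_{\op}=O(\eta s)$.

Let $P$ be the orthogonal projection onto $V$, and $P^*$ the orthogonal projection onto an $r$-dimensional subspace containing every $w_i$. By the choice of $V$, $\tr(P\hM)\ge\tr(P^*\hM)$. So the distances $\delta_i=|w_i-Pw_i|$ satisfy
\[
\nu\sum_i\alpha_i\delta_i^2=\tr\big((P^*-P)M\big)\le\tr\big((P^*-P)(M-\hM)\big)\le2r\|M-\hM\|_{\op}=O(k\eta s).
\]
The point $Pw_i$ is within $1-|Pw_i|\le\delta_i$ of the unit sphere of $V$, so some $v_i\in G$ has $|w_i-v_i|\le2\delta_i+\eps$. Let $g=\sum_i\alpha_i\phi_{v_i}$. The Lipschitz condition gives $\|\phi_w-\phi_v\|\le L|w-v|$. By Cauchy--Schwarz and $\sum_i\alpha_i\le s$,
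\[
\|g-f\|\le L\eps s+2L\Big(s\sum_i\alpha_i\delta_i^2\Big)^{1/2}\le\kappa\eps s+O\big(\kappa s\sqrt{k\eta}\big)=O(\kappa\eps s).\qedhere
\]
\end{proof}

It remains to find a member of $\mathcal H(G)$ that is about as good as $g$. Least squares does this.

\begin{algorithm}[H]
\caption{Learning a Positive Network from Trimmed Labels}
\begin{algorithmic}[1]
\State Draw $N$ examples and let $T$ be the largest $|y|$. Trim all later labels at $T$.
\State Draw a batch. Compute the top-$r$ eigenspace $V$ of $\hE[\bar y(xx^T-I)]$, and the $\eps$-cover $G$ of its unit sphere given by Fact~\ref{fact:cover}.
\State Draw another batch. Output a minimizer $h\in\mathcal H(G)$ of $\hE[(h(x)-\bar y)^2]$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\emph{Correctness.} The second batch is independent of $G$, so Lemma~\ref{lem:est} applies to the functions $\phi_u/\kappa^2$ and $\phi_u\phi_v/\kappa^2$ with $u,v\in G$. With probability at least $0.94$, these estimates hold and the network $g$ of Lemma~\ref{lem:dim} exists.

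Let $p=\sum_v\beta_v\phi_v\in\mathcal H(G)$ and $b=\sum_v\beta_v$. Expanding $p$ and using $\beta_v\ge0$, we get
\[
\Big|\hE[p^2-2\bar yp]+\|f\|^2-\|p-f\|^2\Big|\le O(\kappa^2\eta)(b^2+bs)\le\frac{\eps^2}{2}\big(s^2+\|p-f\|^2\big).
\]
The last step uses $b=\E[p]\le\|p\|\le s+\|p-f\|$ and $\kappa^2\eta\le c\eps^2$, with $c$ small enough. The output $h$ minimizes $\hE[p^2-2\bar yp]$. Comparing $p=h$ with $p=g$ therefore gives
\[
\tfrac12\|h-f\|^2\le\tfrac32\|g-f\|^2+\eps^2s^2=O(\kappa^2\eps^2s^2).
\]

\emph{Complexity.} The algorithm uses $m=N+2n=O\big(d(k\kappa^2/\eps^2)^6\log(2/\eps)\big)$ examples. In Step~3, view each $\phi_v$ as a vector in $\R^n$. A minimizer exists because finitely generated cones are closed. In a minimizer with the fewest nonzero coefficients, the units that are used are linearly independent: otherwise we could move along a dependence until a coefficient vanishes. Their coefficients are positive, and so are the unique solution of the normal equations. Thus it suffices to tabulate all $\hE[\phi_u\phi_v]$ and $\hE[\bar y\phi_v]$, solve the normal equations for each independent set of at most $k$ units, and keep the best nonnegative solution.

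Let $K=(17/\eps)^k\ge|G|$. Computing $V$, $G$, and the table takes time $\poly(m)K^2\le\poly(m)+K^4$, and the linear systems take time $O(k^3(K+1)^k)$. Since $K^4\le K^k$ for $k\ge4$, and $K^4\le\poly(m)$ otherwise, the total is $\poly(m)+O((19/\eps)^{k^2})$. To remove the constant $19$, run the algorithm with $19\eps$ in place of $\eps$, or output $h=0$ if $19\eps>1$.
\end{proof}

\begin{remark}
The thresholds that satisfy~\eqref{eq:good} form an interval. To reduce the failure probability to $\delta$, it therefore suffices to use the median of $O(\log(1/\delta))$ independent copies of $T$ and to multiply $n$ by $O(\log(1/\delta))$.
\end{remark}

\section{Statistical Query Lower Bound}

We first recall the model and the hard functions.

\begin{definition}[Correlational Queries]
A query to a target $f$ consists of a function $q$ with $\|q\|\le1$ and a tolerance $\tau>0$. The oracle may answer with any number within $\tau$ of $\langle f,q\rangle$. In particular, every $q:\R^d\to[-1,1]$ is allowed.
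\end{definition}

Identify $\R^2$ with $\mathbb C$, and call $F:\R^2\to\R$ \emph{$k$-alternating} if $F(e^{i\pi/k}z)=-F(z)$ for all $z$. Theorem~4.3 of~\cite{DKKZ20} concerns the nonzero functions
\begin{equation}\label{eq:hard}
z\mapsto\psi\Big(\sum_{j=1}^{2k}(-1)^j\phi(\omega_j\cdot z)\Big),\qquad\omega_j=\big(\cos\tfrac{\pi j}k,\sin\tfrac{\pi j}k\big),\qquad\psi\text{ odd},
\end{equation}
scaled to have unit norm and composed with a suitable family of $2\times d$ matrices. These functions are $k$-alternating, since rotation by $\pi/k$ shifts $j$ by one. So that theorem is a special case of the next one.

Let $\ell=\lfloor d/2\rfloor$, and let $x',x''$ be two disjoint blocks of $\ell$ coordinates of $x$. For $v\in\{\pm\ell^{-1/2}\}^\ell$, define
\[
F_v(x)=F(v\cdot x',\,v\cdot x'').
\]

\begin{theorem}[Hardness of Alternating Functions]\label{thm:sq}
Let $F$ be $k$-alternating with $\|F\|=1$, and let $d$ be large enough that $\tau:=\sqrt2\,\ell^{-k/8}+e^{-\sqrt\ell/8}\le1/2$. Suppose that an algorithm makes at most $Q$ correlational queries, each of tolerance at least $\tau$, and that for every target $F_v$ it outputs $h$ with $\|h-F_v\|\le1/2$ with probability at least $2/3$. Then $Q+1\ge e^{\sqrt\ell/8}/3$.
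\end{theorem}

The symmetry argument in the first half of the next proof is from~\cite{DKKZ20}. The second half is where our embedding helps.

\begin{lemma}[Pairwise Correlations]\label{lem:corr}
For all $u,v$, we have $\|F_v\|=1$ and $|\langle F_u,F_v\rangle|\le|u\cdot v|^k$.
\end{lemma}

\begin{proof}
The substitution $z\mapsto e^{i\pi/k}z$ preserves the Gaussian measure and multiplies $F(z)z^a\bar z^b$ by $-e^{i\pi(a-b)/k}$. For $a+b<k$ this factor is not $1$, so $\E[F(z)z^a\bar z^b]=0$. These monomials span the polynomials of degree less than $k$, and hence $F^{[j]}=0$ for $j<k$.

The vectors $(u\cdot x',u\cdot x'')$ and $(v\cdot x',v\cdot x'')$ are standard Gaussians with cross-covariance $(u\cdot v)I$. By Fact~\ref{fact:mehler}, $\langle F_u,F_v\rangle=\sum_{j\ge k}(u\cdot v)^j\|F^{[j]}\|^2$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $u,v$ be independent and uniform in $\{\pm\ell^{-1/2}\}^\ell$. Say that $q$ \emph{detects} $v$ if $|\langle q,F_v\rangle|>\tau$. Fix $q$ with $\|q\|\le1$, and let $p$ be the probability that it detects $v$. Let $a_v$ be the sign of $\langle q,F_v\rangle$ if $q$ detects $v$, and $0$ otherwise. Then $\tau p\le\langle q,\E_v[a_vF_v]\rangle$, so Cauchy--Schwarz and Lemma~\ref{lem:corr} give
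\[
\tau^2p^2\le\big\|\E_v[a_vF_v]\big\|^2\le\E_{u,v}\big[|a_ua_v|\,|u\cdot v|^k\big]\le p^2\ell^{-k/4}+\pr\big[|u\cdot v|>\ell^{-1/4}\big].
\]
Since $u\cdot v$ is an average of $\ell$ independent signs, the last probability is at most $2e^{-\sqrt\ell/2}$ by Hoeffding's inequality. As $\ell^{-k/4}\le\tau^2/2$, we obtain $p\le2e^{-\sqrt\ell/4}/\tau\le2e^{-\sqrt\ell/8}$.

Let the oracle answer $0$ whenever that is allowed. Fix the coins of the algorithm, and consider the run in which every answer is $0$. Its queries and its output $h$ do not depend on $v$. If none of these queries detects $v$, then this is the run on the target $F_v$. In that case, success implies that the angle between $h$ and $F_v$ is at most $\pi/6$, so $h/\|h\|$ detects $v$. Thus success requires one of at most $Q+1$ fixed functions to detect $v$. Averaging over $v$ and the coins gives $2/3\le2(Q+1)e^{-\sqrt\ell/8}$.
\end{proof}

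\begin{proof}[Proof of Theorem~\ref{thm:sq-inf}]
In~\eqref{eq:hard}, let $\psi$ be the identity and $\phi$ the ReLU, and replace $k$ by the even number $k'=2\lfloor k/4\rfloor$. The resulting network has $2k'\le k$ units and equals $\sum_{j=1}^{k'}(-1)^j|\omega_j\cdot z|$. Exactly one of these terms fails to be differentiable at $(0,1)$, so the sum is a nonzero continuous function. Normalize it and apply Theorem~\ref{thm:sq} with $k'=\Omega(k)$.
\end{proof}

\section{Conclusions and Future Directions}

We have derived the learning theorem of~\cite{DKKZ20} from one scalar tail bound, and its lower bound from Mehler's formula. We did not optimize the polynomial dependence on $k/\eps$, which the theorem leaves unspecified, and our exponents are large. In view of~\cite{Zhe26,DDWZ26}, it is natural to ask whether polynomial running time in $k$ has an equally short proof, and whether it is compatible with a hypothesis of $k$ units and a sample size linear in $d$.

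\appendix
\section{Omitted Proofs from Section~\ref{sec:prelims}}\label{app}

\begin{proof}[Proof of Fact~\ref{fact:bern}]
Comparing power series gives $e^{\theta z}\le1+\theta z+\theta^2(e^{|z|}-1)$. Hence $\E[e^{\theta Z}]\le1+\theta\E[Z]+\theta^2\le e^{\theta\E[Z]+\theta^2}$. By Markov's inequality, the average exceeds $\E[Z]+2\theta$ with probability at most $e^{n\theta^2-2n\theta^2}$. The same argument applies to $-Z$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:cover}]
List the vectors $z/|z|$ for nonzero $z\in\mathbb Z^r$ with $\sum_j|z_j|\le R:=\lfloor2r/\eps\rfloor$. There are at most $2^r\binom{r+R}{r}\le(6e/\eps)^r$ such $z$. Given a unit vector $u$, let $\lambda=2\sqrt r/\eps$, and round each coordinate of $\lambda u$ toward zero to obtain $z$. Then $\sum_j|z_j|\le\lambda\sqrt r=2r/\eps$ and $|z/\lambda-u|\le\eps/2$. So $z\ne0$, and normalizing $z/\lambda$ moves it by at most another $\eps/2$.

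For the second claim, choose a unit vector $w$ with $|w^TBw|=\|B\|_{\op}$, and $u\in U$ with $|u-w|\le1/4$. Then $|w^TBw-u^TBu|=|(w-u)^TB(w+u)|\le\|B\|_{\op}/2$.
\end{proof}

\end{document}
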